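\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lottery Tickets in Linear Models Are Chaotic:\\ A Sharp Threshold for Iterative Magnitude Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

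\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that \emph{iterative magnitude pruning} (IMP) is chaotic, even for well-conditioned least squares trained to convergence. In Gaussian linear regression with $p$ features and proportionally more samples, changing a single label by a random amount of order $p^{-0.49}$ changes a constant fraction of the lottery ticket, with high probability. We then identify iteration as the cause. Each round takes the square root of the discrepancy between two runs, and there is a sharp transition from stability to chaos at $\log_2\log p$ rounds.
\end{abstract}

\section{Introduction}
According to the lottery ticket hypothesis~\cite{frankle2019}, a dense network contains a sparse sub-network that can be trained on its own to the same accuracy. The evidence comes from iterative magnitude pruning (IMP), which trains the model, deletes the smallest weights, resets the others and starts again. The set of weights left at the end is the \emph{ticket}.

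Much effort has gone into finding out what distinguishes the weights that IMP keeps, in part because a simple description would let us skip the repeated training. The results are puzzling. Rules that prune at initialisation fall short of IMP~\cite{frankle2021}, and so does pruning in one step~\cite{frankle2019,paul2023}. Repeating the search from the same initialisation gives different tickets~\cite{grosse2020}. It is natural to blame non-convexity and the noise in stochastic gradient descent. If both are removed, is the ticket a robust property of the data?

Elesedy, Kanade and Teh~\cite{elesedy2020} introduced the setting in which to ask this: linear models trained by gradient flow, with one weight pruned per round. They gave conditions, such as very small correlations between features, under which IMP follows the \emph{alignment heuristic} of keeping the features with the largest projections onto the labels. We show that for Gaussian features no description of this kind is possible. Run Algorithm~\ref{alg:IMP} for $R$ rounds, down to a fixed density, on two label vectors at a polynomially small relative distance $\eps$. Our main result, Theorem~\ref{thm:main}, says the following.
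\begin{itemize}
\item For fixed $R$, the tickets differ in a fraction $\eps^{1/2^{R-1}}$ of the weights, up to logarithmic factors.
\item If $R\le(1-\gamma)\log_2\log p$ for a fixed $\gamma>0$, they differ in a vanishing fraction.
\item If $R\ge(1+\gamma)\log_2\log p$, they differ in a constant fraction and their test predictions differ at constant order. This includes the algorithm of~\cite{elesedy2020}.
\end{itemize}
It follows that a vanishing change to one label reorganises the ticket, that essentially the same data support super-polynomially many distant tickets of equal quality, and that no stable pruning rule reproduces the ticket of IMP.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Features $\Phi\in\R^{n\times p}$, labels $\vec y\in\R^n$, numbers $b_0,\dots,b_{R-1}$ of weights to prune.}
\KwOut{Ticket $A_R$ and its trained weights $\vec w_R$}
Set $A_0=[p]$\;
\For{$t=0$ \KwTo $R-1$}{
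Train the weights in $A_t$ to convergence on $\frac12\norm{\Phi\vec w-\vec y}^2$, giving $\vec w_t$\;
Set $\tau_t$ to the $b_t$-th smallest of the numbers $\abs{w_t(j)}$, $j\in A_t$\;
Set $A_{t+1}=\{j\in A_t:\abs{w_t(j)}>\tau_t\}$\;
}
Train the weights in $A_R$ to convergence, giving $\vec w_R$\;
\caption{Iterative Magnitude Pruning}\label{alg:IMP}
\end{algorithm}

\subsection{Related Work}
The closest work is~\cite{elesedy2020}, which also studies the recovery of coefficients that lie well above the noise level. Ament and Gomes~\cite{ament2021} give recovery guarantees for backward regression and magnitude pruning under small noise, and Xie et al.~\cite{xie2022} study IMP for random features. Our subject is the remaining case, in which many weights are of comparable size and the pruning procedure decides among them. Empirical studies of stability in this area include~\cite{frankle2020,grosse2020,paul2023}.

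In statistics, Breiman~\cite{breiman1996} argued from heuristics and simulations that subset selection is unstable. Xu, Caramanis and Mannor~\cite{xu2012} proved that algorithms which discard redundant features are not uniformly stable, using worst-case data with duplicated features. Our theorem concerns typical data with a well-conditioned design, on which one-shot pruning \emph{is} stable. We know of no earlier proof of chaos for IMP on such data, or of a threshold in the number of rounds. We use the word chaos in the sense of disordered systems~\cite{chatterjee2014}.

Three ideas in the proof have precedents. Square-root growth of perturbations appears in the mean-field theory of random networks of threshold units~\cite{vreeswijk1998}. Adding features to a system in order to study it is the cavity method~\cite{mezard1987,elkaroui2013}. That method usually relies on the added features having little effect, which is what chaos denies; we replace this step with the exact Frisch--Waugh--Lovell identity~\cite{lovell1963}. Finally, our counting argument is in the spirit of sampling lemmas from geometric optimisation~\cite{matousek1995,gartner2001}.

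\subsection{Setup and Notation}\label{sec:setup}
We write $[p]=\{1,\dots,p\}$ and use $\norm{\cdot}$ for the Euclidean norm. Fix $K\ge2$ and $\gamma\in(0,1/2)$. The letters $C$ and $c$ denote positive constants that depend only on $K$ and $\gamma$ and may change between lines. We always take $p$ sufficiently large in terms of $K$ and $\gamma$.

\paragraph{Data.}
Let $(1+1/K)p\le n\le Kp$. The matrix $\Phi\in\R^{n\times p}$ has independent $N(0,1/n)$ entries. Thus the usual factor $1/\sqrt n$ is absorbed into $\Phi$, and the empirical covariance is $\Sigma=\Phi^\top\Phi$. The signal $\vec s\in\R^p$ has i.i.d.\ entries from any distribution with $\E\exp(s_1^2/K^2)\le2$, so it may be sparse, dense or zero. Let $\vec\xi,\vec\zeta\sim N(0,\I_n)$, with $\Phi,\vec s,\vec\xi,\vec\zeta$ independent. The two label vectors are
\[
\vec y=\Phi\vec s+\sigma\vec\xi+\alpha\vec\zeta,\qquad \vec y'=\vec y+\eps\vec\zeta,
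\qquad p^{-1+\gamma}\le\eps\le p^{-\gamma},
\]
where $\sigma\in[1/K,K]$ and $\abs{\alpha}\le\eps$. The main case is $\alpha=0$. In these units, individual labels and weights are of order one.

\paragraph{Schedule.}
The total number of pruned weights $q=\sum_tb_t$ lies in $[p/K,\,p-p/K]$, and $q/(KR)\le b_t\le Kq/R$ for all $t$. For suitable $K$ this covers one-shot pruning ($R=1$), one weight per round ($R=q$) and a fixed proportion per round. Primes mark the run on $\vec y'$, and the \emph{discrepancy} between the tickets is
\[
D=\abs{A_R\setminus A'_R}=\abs{A'_R\setminus A_R}.
\]

\paragraph{Training.}
Almost surely $\Sigma$ is invertible, and every least-squares fit on a subset of the features has distinct, non-zero magnitudes. Gradient flow converges to this fit from any initialisation. Write $\ip{\vec u}{\vec v}_\Sigma=\vec u^\top\Sigma\vec v$. Then $\vec w_t$ is the $\Sigma$-orthogonal projection of $\vec w_0$ onto the vectors supported on $A_t$. These subspaces are nested, so
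\begin{equation}\label{eq:proj}
\ip{\vec w_t}{\vec w_0}_\Sigma=\norm{\vec w_t}_\Sigma^2,\qquad
\norm{\vec w_t-\vec w_u}_\Sigma^2=\norm{\vec w_t}_\Sigma^2-\norm{\vec w_u}_\Sigma^2\quad(t\le u).
\end{equation}
We record the states of the runs in the vectors
\[
\vec a_t=\Big(\sigma,\ \alpha,\ \frac{\vec s-\vec w_t}{\sqrt n}\Big),\qquad
\vec a'_t=\Big(\sigma,\ \alpha+\eps,\ \frac{\vec s-\vec w'_t}{\sqrt n}\Big)
\]
of $\R^{p+2}$, and put $\vec e_0=(1,0,\dots,0)$. The test error of $\vec w$ is $\sigma^2+\norm{\vec w-\vec s}^2/n$.

\section{Warm Up: Where the Square Root Comes From}
The examples in this section are informal and are not used in the proofs.

\begin{example}[$\Sigma=\I$]
With orthonormal features, deleting a weight does not move the others. IMP follows the alignment heuristic for every $R$. The perturbation moves each weight by about $\eps$, so a fraction of order $\eps$ crosses the final threshold.
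\end{example}

\begin{example}[Gaussian features, one round]
Since $\Sigma$ is well conditioned, the perturbation again moves each weight by about $\eps$. The masks after one round differ in about $\eps p$ places.
\end{example}

\begin{example}[Gaussian features, further rounds]
Suppose that the masks differ in $\delta p$ features with weights of order one. Each has correlation about $\pm p^{-1/2}$ with a feature $j$ that survives in both runs. If the signs behave randomly, the two retrained weights of $j$ differ by about $\sqrt\delta$. A fraction of order $\sqrt\delta$ of the weights lie that close to the next threshold. One round therefore sends $\delta$ to $\sqrt\delta$, and $\log_2\log(1/\eps)$ rounds send $\eps$ to a constant.
\end{example}

The difficulty is that the masks depend on the very correlations that we treated as random, through as many as $q$ rounds of selection. Our way around this is to study \emph{protected} features, which are trained but never pruned. The other weights then depend only on the part of the data orthogonal to the protected features. This makes a protected weight exactly a Gaussian process, conditionally on the rest of the run. An ordinary feature behaves just like a protected one until the moment it is deleted.

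\section{Chaos in IMP}
A feature pruned in one run may be pruned soon afterwards in the other. We therefore keep track of disagreements that are large and permanent.

\begin{definition}[Windows, splits and separation]\label{def:split}
A \emph{window} is a set of rounds $W=\{t:\abs{t-t_0}<h\}\subset\{0,\dots,R-1\}$, where $t_0$ and $h$ are integers and $1\le h\le\max(1,R/2)$. Its \emph{width} is $\Delta=h/R$.

A feature is \emph{split in $W$} if one run prunes it in a round belonging to $W$, while the other run never prunes it and gives it weight at least $1$ in every round after $W$. The \emph{direction} of the split records which run prunes it.

The runs are \emph{$\eta$-separated on $W$} if there is a unit vector $\vec e\perp\vec e_0$ such that $\ip{\vec e}{\vec a'_u-\vec a_t}\ge\eta$ for all $t,u\in W$.
\end{definition}

Notice that $N$ splits in one direction imply $D\ge N$. They also make the runs $\sqrt{N/n}$-separated on every later window: take for $\vec e$ the normalised indicator of these features, with the appropriate sign. The second coordinate of $\R^{p+2}$ shows that the runs are always $\eps$-separated. Our main result follows by turning separation back into splits.

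\begin{theorem}[Chaos in IMP]\label{thm:main}
In the setting of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}[(i)]
\item For every $R$, with probability at least $1-p^{-9}$,
\[
D\le C\,p\,\eps^{2^{1-R}}\log^2p.
\]
In particular, $D=o(p)$ if $R\le(1-\gamma)\log_2\log p$.
\item If $R\le(\log p)^{1/7}$ then, with probability at least $1-\exp(-p^c)$,
\[
D\ge e^{-CR^6}\,p\,\eps^{2^{1-R}}.
\]
\item If $R\ge(1+\gamma)\log_2\log p$ then, with probability at least $1-\exp(-p^c)$,
\[
D\ge cp\qquad\text{and}\qquad \tfrac1n\norm{\vec w_R-\vec w'_R}^2\ge c.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the regularity properties (R1)--(R4) of Lemma~\ref{lem:regular}.

\emph{Point (i).} Assume (R1)--(R4) and put $\delta_t=\abs{A_t\setminus A'_t}/p$. Let $\vec v,\vec v'$ be the least-squares fits of $\vec y,\vec y'$ on $A_t\cap A'_t$. By (R1), $\norm{\vec v-\vec v'}\le C\eps\sqrt p$. Since $\vec v$ is the $\Sigma$-projection of $\vec w_t$, the distance $\norm{\vec w_t-\vec v}$ is at most $C$ times the norm of $\vec w_t$ restricted to $A_t\setminus A'_t$. By (R4) this is at most $C\sqrt{\delta_tp\log p}$, and likewise in the primed run. The second part of (R4) now gives
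\[
\abs{w_t(j)-w'_t(j)}\le\rho_t:=C(\eps+\sqrt{\delta_t})\log p\qquad\text{for all }j\in A_t\cap A'_t.
\]
Suppose that $\tau_t\ge\tau'_t$; otherwise exchange the runs. A feature of $A_t\cap A'_t$ that lies in $A_{t+1}\setminus A'_{t+1}$ has $\abs{w_t(j)}\in(\tau_t,\tau_t+\rho_t]$. By (R2) there are at most $C\rho_tp$ of these. Hence $\delta_{t+1}\le L(\eps+\sqrt{\delta_t})$ with $L=C\log p$. As $\delta_0=0$, induction gives $\delta_t\le4L^2\eps^{2^{1-t}}$ for $t\ge1$. If $R\le(1-\gamma)\log_2\log p$, then $\eps^{2^{1-R}}\le\exp(-2\gamma(\log p)^\gamma)$, so $\delta_R=o(1)$.

\emph{Amplification.} The lower bounds rest on Lemma~\ref{lem:amplify}. For a window of width $\Delta\ge1/\log p$ and $0<\eta\le1$, set
\begin{equation}\label{eq:N}
N(\eta,\Delta)=\big\lfloor\eta\,p\,\exp(-C_0\Delta^{-6})\big\rfloor.
\end{equation}
The lemma says that, outside an event of probability $2^{-N(\eta,\Delta)}$, properties (R1)--(R3) and $\eta$-separation on the window imply at least $N(\eta,\Delta)$ splits in one direction. The runs are then $\sqrt{N(\eta,\Delta)/n}$-separated on all later windows. We apply this to a deterministic sequence of consecutive windows, starting from $\eta=\eps$. There will be at most $\log p$ windows and each $N$ will be at least $p^{\gamma/2}$. The total failure probability, including that of (R1)--(R3), is thus at most $\exp(-p^c)$.

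\emph{Point (ii).} Use the windows $\{0\},\dots,\{R-1\}$, each of width $1/R$. Put $\eta_0=\eps$, $N_t=N(\eta_t,1/R)$ and $\eta_{t+1}=\sqrt{N_t/n}$. Let $\theta=e^{-C_0R^6}/(2K)$, which is $p^{-o(1)}$. We claim that $\eta_t\ge\theta\eps^{2^{-t}}$. If this holds for $t$, then $N_t\ge p^{\gamma/2}$, so the floor in~\eqref{eq:N} loses at most a factor of $2$. Therefore $\eta_{t+1}^2\ge\theta\eta_t$, which gives the claim for $t+1$. Finally,
\[
D\ge N_{R-1}=n\eta_R^2\ge\theta^2p\,\eps^{2^{1-R}}.
\]

\emph{Point (iii).} Here we widen the windows as the discrepancy grows. Let $S=\lceil\log_2\log p\rceil$ and $\beta=\gamma/80$. Take windows $W_S,W_{S-1},\dots,W_1$, in this order in time, where $W_r$ has $h_r=\lceil\beta2^{-r/7}R\rceil$. They fit into the available rounds because
\[
\sum_{r=1}^S(2h_r-1)\le S+2\beta R\sum_{r\ge1}2^{-r/7}\le S+\gamma R/4\le R.
\]
We also have $h_r\le R/2$, and the widths satisfy $\Delta_r\ge\beta2^{-r/7}\ge1/\log p$. Put $\eta_S=\eps$, $N_r=N(\eta_r,\Delta_r)$ and $\eta_{r-1}=\sqrt{N_r/n}$. We show by downward induction that, for a large constant $C_*$,
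\begin{equation}\label{eq:induct}
\log(1/\eta_r)\le2^{r-S}\log(1/\eps)+C_*2^{6r/7}.
\end{equation}
This is clear for $r=S$. Suppose it holds for some $r\ge1$. Since $2^{6r/7}=o(\log p)$, we get $N_r\ge p^{\gamma/2}$, and so
\[
\log(1/\eta_{r-1})\le\tfrac12\big(\log(1/\eta_r)+C_0\beta^{-6}2^{6r/7}+\log(2K)\big)
\le2^{r-1-S}\log(1/\eps)+\tfrac12(C_*+C)2^{6r/7}.
\]
Choosing $C_*$ with $\frac12(C_*+C)\le2^{-6/7}C_*$ closes the induction. As $\log(1/\eps)\le2^S$, the case $r=0$ of~\eqref{eq:induct} gives $\eta_0\ge e^{-1-C_*}$. Thus $D\ge N_1=n\eta_0^2\ge cp$. The bound on $\norm{\vec w_R-\vec w'_R}$ follows from (R3) applied to $A_R\setminus A'_R$.
\end{proof}

The quantity $\norm{\vec w_R-\vec w'_R}^2/n$ is the mean squared difference between the two predictions at a fresh input. So in case (iii) the tickets compute different functions, although the corresponding quantity for the dense models is $O(\eps^2)$. By the parallelogram law, the average of the two predictors has test error at least $c/4$ below the mean of their test errors.

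The perturbation need not be spread over the training set.

\begin{corollary}[One label suffices]
Let $R\ge(1+\gamma)\log_2\log p$ and $\vec y=\Phi\vec s+\sigma\vec\xi$. Form $\vec y'$ by adding to the first label an independent random variable that is uniform on $[H,2H]$, where $p^{-1/2+\gamma}\le H\le1$. Then the conclusion of Theorem~\ref{thm:main}(iii) holds.
\end{corollary}
\begin{proof}
Rotations of $\R^n$ preserve both Algorithm~\ref{alg:IMP} and the law of $(\Phi,\vec y)$. The failure probability for $\vec y'=\vec y+\vec v$, with $\vec v$ fixed, is therefore a function $F(\norm{\vec v})$. Apply Theorem~\ref{thm:main}(iii) with $\gamma/2$ in place of $\gamma$, and average over $\eps$ uniform on $[H/(2\sqrt n),4H/\sqrt n]$. This gives $\E F(\eps\norm{\vec\zeta})\le\exp(-p^c)$. Whenever $\norm{\vec\zeta}/\sqrt n\in[1/2,2]$, the conditional density of $\eps\norm{\vec\zeta}$ is at least $1/(7H)$ on $[H,2H]$. Hence the average of $F$ over $[H,2H]$ is at most $8\exp(-p^c)$.
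\end{proof}

\begin{corollary}[Many tickets and no stable heuristic]\label{cor:many}
Let $R\ge(1+\gamma)\log_2\log p$ and $\vec y=\Phi\vec s+\sigma\vec\xi$. Let $A^{(i)}$ be the ticket for $\vec y^{(i)}=\vec y+\eps\vec\zeta^{(i)}$, where the $\vec\zeta^{(i)}$ are independent standard Gaussian vectors. There is a constant $c>0$ with the following properties.
\begin{enumerate}[(i)]
\item Let $m=\lceil\exp(p^c)\rceil$. With probability tending to one, any two of $A^{(1)},\dots,A^{(m)}$ have discrepancy at least $cp$. Moreover, at least $\sqrt m$ of the trained tickets agree to within $1/p$ in both test error and mean squared error on $\vec y$.
\item Let $\mathcal H(\Phi,\vec y)\subset[p]$ be any pruning rule that is stable, in the sense that $\abs{\mathcal H(\Phi,\vec y^{(1)})\triangle\mathcal H(\Phi,\vec y^{(2)})}/p\to0$ in probability. Then $\abs{\mathcal H(\Phi,\vec y^{(1)})\triangle A^{(1)}}\ge cp/2$ with probability tending to one.
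\end{enumerate}
\end{corollary}
\begin{proof}
Each pair $(\vec y^{(i)},\vec y^{(j)})$ follows the model of Section~\ref{sec:setup}, with $(\sigma,\alpha,\eps)$ replaced by $(\sqrt{\sigma^2+\eps^2/2},-\eps/\sqrt2,\sqrt2\eps)$ and $(K,\gamma)$ by $(2K,\gamma/2)$. For small $c$, a union bound gives both Theorem~\ref{thm:main}(iii) and (R1) for all pairs. By (R1) both errors lie in $[0,C]$, and the pigeonhole principle completes (i).

For (ii), fix an integer $k$. By (i), stability and the triangle inequality, with probability tending to one at most one $i\le k$ has $\abs{\mathcal H(\Phi,\vec y^{(i)})\triangle A^{(i)}}<cp/2$. By symmetry this happens for $i=1$ with probability at most $1/k+o(1)$. Now let $k\to\infty$.
\end{proof}

By Theorem~\ref{thm:main}(i), the stable rules include IMP itself with at most $(1-\gamma)\log_2\log p$ rounds. They also include the alignment heuristic, by the argument for a single round applied to the scores $\Phi^\top\vec y$.

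\section{Discussion}
We have shown that the ticket found by IMP is not a robust property of the data, even when the loss is strongly convex and training is exact. Repeated thresholding alone produces the effect, and $\log_2\log p$ rounds are necessary and sufficient to first order. Disagreement between tickets, or between IMP and a cheaper rule, is therefore not in itself evidence of a complicated loss landscape.

Our proof needs isotropic Gaussian features and $n>p$, and the constant $c$ that it provides is small. We make no claim about neural networks, although Lemma~\ref{lem:count} uses nothing about least squares. Further work could treat correlated features and overparameterised models. It would also be interesting to know whether the test error of IMP with one weight per round converges to a deterministic limit, despite the chaos in its ticket.

\appendix

\section{Protected Features}
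To run Algorithm~\ref{alg:IMP} with a set $J$ \emph{protected}, we train all surviving weights but prune the $b_t$ smallest among those outside $J$. The threshold $\tau_t$ is still the largest pruned magnitude. If $J\subset A_t$ in the ordinary run, then the ordinary and protected runs have the same weights $\vec w_0,\dots,\vec w_t$.

In the next lemma the numbers of samples and features are arbitrary, with at least as many samples as features. We keep the variance $1/n$ of the entries of $\Phi$, and the factor $1/\sqrt n$ in the states.

\begin{lemma}\label{lem:protect}
Fix a set $J$ of features. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the columns of $\Phi_J$, chosen as a function of $\Phi_J$. Call $(U^\top\Phi_{J^c},\vec s_{J^c},U^\top\vec\xi,U^\top\vec\zeta)$ the \emph{reduced data}.
\begin{enumerate}[(a)]
\item The reduced data follow the same model with $\abs J$ fewer samples and features, and are independent of $(\Phi_J,\vec s_J)$.
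\item With $J$ protected, the thresholds and the weights outside $J$ are those of the ordinary runs on the reduced data.
\item Let $\vec a_t,\vec a'_t$ be the states of these reduced runs. The protected weights are $\vec s_J+G\vec a_t$ and $\vec s_J+G\vec a'_t$ for a single matrix $G$. Given $\Phi_J$, $\vec s_J$ and the reduced data, the columns of $G$ are independent $N(0,\Omega)$ vectors, where $\Omega=(\Phi_J^\top\Phi_J)^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Phi_J^+=\Omega\Phi_J^\top$. Minimising the loss over the weights in $J$ gives $\vec w_J=\Phi_J^+(\vec y-\Phi_{J^c}\vec w_{J^c})$ and leaves $\frac12\norm{U^\top(\vec y-\Phi_{J^c}\vec w_{J^c})}^2$. This proves (b), and the formula in (c) with
\[
G=\Phi_J^+\,[\,\vec\xi,\ \vec\zeta,\ \sqrt n\,\Phi_{J^c}\,].
\]
The columns in brackets are independent standard Gaussian vectors, independent of $(\Phi_J,\vec s)$. Given $\Phi_J$, the images of such a vector under $U^\top$ and $\Phi_J^+$ are independent, with laws $N(0,\I)$ and $N(0,\Omega)$. The remaining claims follow.
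\end{proof}

\section{Regularity of the Runs}
We use the standard fact that, for $k\le m$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$~\cite{davidson2001}.

\begin{lemma}\label{lem:regular}
With probability at least $1-\exp(-p^{\gamma/3})$, the following hold for all $t$ and in both runs.
\begin{enumerate}
\item[(R1)] The eigenvalues of $\Sigma$ lie in $[c,C]$. The norms of $\vec s,\vec\xi,\vec\zeta$ and $\vec w_t$ are at most $C\sqrt p$. Also $\norm{\vec a_t}\le C$, $\tau_t\le C$ and $\norm{\vec a_{t+1}-\vec a_t}\le C\tau_t/\sqrt R$.
\item[(R2)] Any interval of length $x\ge p^{-1+\gamma/2}$ contains at most $Cxp$ of the weights $w_t(j)$, $j\in A_t$.
\item[(R3)] In any subset of $A_t$ of size $xp\ge\sqrt p$, at least half of the weights have magnitude at least $cx$. In particular, the sum of their squares is at least $cx^3p$.
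\end{enumerate}
With probability at least $1-p^{-10}$ we also have
\begin{enumerate}
\item[(R4)] All weights in both runs have magnitude at most $C\sqrt{\log p}$. For all $t$ and $j\in A_t\cap A'_t$,
\[
\abs{w_t(j)-w'_t(j)}\le C\sqrt{\log p}\,\norm{\vec a_t-\vec a'_t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $\Sigma,\vec s,\vec\xi,\vec\zeta$ fail with probability at most $e^{-cp}$, by the singular value bound and Chernoff's inequality. The bounds on $\vec w_t$ and $\vec a_t$ follow from $\norm{\vec w_t}_\Sigma\le\norm{\vec y}$. At least $p/K$ weights have magnitude above $\tau_t$, so $\tau_t\le C$. Setting the pruned entries of $\vec w_t$ to zero gives a vector supported on $A_{t+1}$, and $\vec w_{t+1}$ is the $\Sigma$-closest such vector to $\vec w_t$. Thus $\norm{\vec w_{t+1}-\vec w_t}\le C\tau_t\sqrt{b_t}$, which completes (R1).

For (R2), put $x_0=p^{-1+\gamma/2}$. Fix $t$, an interval $Q$ of length $x_0$ and a set $J$ of size $m\le\abs{A_t}$. By Lemma~\ref{lem:protect}, the weights of $J$ at time $t$ of the $J$-protected run are conditionally Gaussian, with covariance at least $\sigma^2\Omega$. If $\Phi_J$ has operator norm at most $C$, they all lie in $Q$ with probability at most $(Cx_0)^m$. When $J\subset A_t$, these are the weights of the ordinary run. Take $m=\lceil C'x_0p\rceil$ for a large constant $C'$. The probability that (R1) holds and $Q$ contains $m$ surviving weights is then at most
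\[
\binom pm(Cx_0)^m\le e^{-m}.
\]
A union bound over $t$, both runs and a grid of intervals covering $[-p,p]$ proves (R2), since an interval of length $x\ge x_0$ meets at most $3x/x_0$ grid intervals. Applying (R2) to $(-cx,cx)$ gives (R3).

For (R4), apply Lemma~\ref{lem:protect} with $J=\{j\}$. The protected weight minus $s_j$, and the difference of the two protected weights, are conditionally centred Gaussian variables. Their variances are $\Omega$ times the squared norm of the reduced state, and of the difference of the reduced states, respectively. While $j$ survives, a reduced state is the ordinary state with one coordinate removed. On (R1) we have $\Omega\le C$. The Gaussian and sub-Gaussian tail bounds, with a union bound over $j$ and $t$, finish the proof.
\end{proof}

\section{A Counting Lemma}
Fix a window $W$. A protected feature $j$ is \emph{virtually split} if the first round with $\abs{w_t(j)}<\tau_t$ exists and lies in $W$, while $\abs{w'_t(j)}>\tau'_t$ in every round and $w'_t(j)\ge1$ in every round after $W$. Exchanging the runs defines virtual splits in the other direction. The following statement is deterministic.

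\begin{lemma}\label{lem:count}
Fix data without ties, a direction, an integer $N\ge1$ and a set $P$ of features with $p+N$ features outside it. Call a set $J$ of $N$ features outside $P$ \emph{exceptional} if, when $P\cup J$ is protected, every member of $J$ is virtually split in $W$ in the given direction, but fewer than $N$ unprotected features are split in $W$ in that direction. There are at most $4^N$ exceptional sets.
\end{lemma}
\begin{proof}
Say that the unprimed run does the pruning, and count only splits in this direction. Let $J$ be exceptional and protect $P\cup J$. Give each feature pruned by the unprimed run the \emph{key} $(t,\abs{w_t(j)})$, where $t$ is the round in which it is pruned. Give each $j\in J$ the key $(t,\abs{w_t(j)})$, where $t$ is the first round with $\abs{w_t(j)}<\tau_t$. Order keys lexicographically and list $J$ as $j_1,\dots,j_N$ by increasing key. Let $r_m$ be the number of split unprotected features whose key is smaller than that of $j_m$. Then
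\[
0\le r_1\le\dots\le r_N\le N-1.
\]
There are $\binom{2N-1}{N}\le4^N$ such sequences, so it suffices to recover $J$ from the sequence.

Let $t$ be the round in the key of $j_m$, and consider new runs that protect only $P\cup\{j_1,\dots,j_{m-1}\}$. The primed run is unchanged, because $j_m,\dots,j_N$ stay above its thresholds. For the same reason, the unprimed run prunes the same features before round $t$, and so has the same weights in round $t$.

In round $t$, none of $j_{m+1},\dots,j_N$ has smaller magnitude than $j_m$, since its key would then be smaller. Fewer than $b_t$ of the originally unprotected features have smaller magnitude than $j_m$, since $\abs{w_t(j_m)}<\tau_t$. Therefore $j_m$ is pruned in round $t$ and is split. The features pruned with a smaller key are the same as before, and the same ones among them are split.

Thus $j_m$ is the $(r_m+1)$-th split feature of the new runs, in order of key. It is determined by $j_1,\dots,j_{m-1}$ and $r_m$, and induction on $m$ recovers $J$.
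\end{proof}

\section{Amplification}
\begin{lemma}\label{lem:amplify}
There is a constant $C_0$ with the following property. Let $W$ be a window of width $\Delta\ge1/\log p$, let $0<\eta\le1$ and put $N=\lfloor\eta p\exp(-C_0\Delta^{-6})\rfloor$. Let $\mathcal F$ be the event that (R1)--(R3) hold, the runs are $\eta$-separated on $W$, and in each direction fewer than $N$ features are split in $W$. Then $\P(\mathcal F)\le2^{-N}$.
\end{lemma}
\begin{proof}
We may assume that $N\ge1$. We will choose $C_0\ge\log512$, so that $N\le p/512$.

\emph{Step 1: adding features.} Take the model with $n+4N$ samples and $p+4N$ features, and protect the set $\Gamma$ of the last $4N$ features. We call these features \emph{ghosts}. By Lemma~\ref{lem:protect}, we may regard the reduced data as our original data. From now on $\Sigma,\vec w_t,\vec a_t,\tau_t$ and $\mathcal F$ refer to the reduced data. If $\vec g_j$ is the row of $G$ belonging to ghost $j$, then its weights are
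\[
X_t=s_j+\ip{\vec g_j}{\vec a_t},\qquad X'_t=s_j+\ip{\vec g_j}{\vec a'_t}.
\]
Let $\mathcal G$ be the event that some $N$ ghosts are virtually split in the same direction. On $\mathcal F\cap\mathcal G$, some $J\subset\Gamma$ is exceptional for $P=\Gamma\setminus J$. The features of the enlarged model are exchangeable. By Lemma~\ref{lem:count}, a given $J$ is therefore exceptional in a given direction with probability at most $4^N/\binom{p+N}{N}\le(4N/p)^N$. Summing over at most $2^{4N}$ sets and two directions,
\begin{equation}\label{eq:upper}
\P(\mathcal F\cap\mathcal G)\le2(64N/p)^N.
\end{equation}
In the remaining steps we fix reduced data in $\mathcal F$ and bound the conditional probability of $\mathcal G$ from below.

\emph{Step 2: a direction that singles out $W$.} Let $t_0$ be the centre of $W$ and put
\[
\vec v=\big(0,\ 0,\ \Sigma(2\vec w_{t_0}-\vec w_0)/\sqrt n\big).
\]
By (R1), $\norm{\vec v}\le C$. Expanding the squares and using the first identity of~\eqref{eq:proj} in each run gives
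\begin{align*}
n\ip{\vec v}{\vec a_t-\vec a_{t_0}}&=\norm{\vec w_t-\vec w_{t_0}}_\Sigma^2,\\
n\ip{\vec v}{\vec a'_t-\vec a_{t_0}}&=\norm{\vec w'_t-\vec w_{t_0}}_\Sigma^2-\ip{\vec w'_t}{\vec w'_0-\vec w_0}_\Sigma.
\end{align*}
The last inner product has magnitude at most $C\eps p$. If $t\notin W$, the sizes of $A_t$ and $A_{t_0}$ differ by at least $\Delta p/K^2$, so the larger set contains this many features that the smaller lacks. The same holds for $A'_t$ and $A_{t_0}$. By (R1) and (R3), both squared distances are at least $c\Delta^3p$. Since $\eps=o(\Delta^3)$,
\begin{equation}\label{eq:tent}
\ip{\vec v}{\vec a_t-\vec a_{t_0}}\ge c\Delta^3\quad\text{and}\quad\ip{\vec v}{\vec a'_t-\vec a_{t_0}}\ge c\Delta^3\qquad\text{for all }t\notin W.
\end{equation}
Let $\vec e$ witness the $\eta$-separation. Both $\vec e$ and $\vec v$ are orthogonal to $\vec e_0$. We can therefore choose $\vec f$ so that $\vec e_0,\vec e,\vec f$ are orthonormal and $\vec v$ lies in the span of $\vec e$ and $\vec f$. Let $V$ be the span of $\vec e_0,\vec e,\vec f$, and write $\vec g_j=\vec x_j+\vec g_j^\perp$ with $\vec x_j\in V$ and $\vec g_j^\perp\perp V$. Given $\Omega$, the family $(\vec x_j)$ is independent of the family $(s_j,\vec g_j^\perp)$.

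\emph{Step 3: most ghosts are tame.} Put $Z_t=s_j+\ip{\vec g_j^\perp}{\vec a_t}$. Call ghost $j$ \emph{tame} if, for all $t$,
\[
\abs{Z_t}\le C_1,\qquad\abs{Z_{t+1}-Z_t}\le C_1\sqrt{\log(2R)}\,\norm{\vec a_{t+1}-\vec a_t},
\]
and the same holds in the primed run. Since $4N\le n/128$, the eigenvalues of $\Omega$ lie in $[1/4,4]$ with probability at least $3/4$. Fix such an $\Omega$. By~\eqref{eq:proj} and (R1),
\[
\E(Z_t-Z_u)^2\le4\norm{\vec a_t-\vec a_u}^2\le C\abs{\ell_t-\ell_u},\qquad\text{where }\ell_t=\norm{\vec w_t}_\Sigma^2/n\in[0,C].
\]
The Sudakov--Fernique inequality states that a centred Gaussian process with smaller mean squared increments has smaller expected maximum~\cite[Theorem 7.2.11]{vershynin2018}. Comparison with Brownian motion thus gives $\E\max_t\abs{Z_t-Z_0}\le C$, and we also have $\E\abs{Z_0}\le C$. A Gaussian union bound handles the $2R$ increments. For large $C_1$, each ghost is therefore tame with probability at least $7/8$. By Markov's inequality, at least $2N$ ghosts are tame with probability at least $3/4$.

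Altogether, with probability at least $1/2$, the eigenvalues of $\Omega$ lie in $[1/4,4]$ and at least $2N$ ghosts are tame. We condition on values of $\Omega$ and $(s_j,\vec g_j^\perp)_{j\in\Gamma}$ with these properties.

\emph{Step 4: splitting a tame ghost.} Let $\lambda=C_2\Delta^{-3}$, with $C_2\ge1$ a large constant. We claim that, for a tame ghost $j$, the values of $\vec x_j\in V$ that have norm at most $C\lambda$ and make $j$ virtually split form a set of volume at least $c\eta/\lambda^2$. Write
\[
\vec x_j=z\vec e_0+\lambda\vec v+z_1\vec e+z_2\vec f,\qquad z\in\R,\quad z_1,z_2\in[-1,1].
\]
Then $X_t=\sigma z+Y_t$, where $Y_t=Z_t+\ip{\lambda\vec v+z_1\vec e+z_2\vec f}{\vec a_t}$, and similarly $X'_t=\sigma z+Y'_t$. Define
\[
M=\max_{t\in W}(\tau_t-Y_t),\qquad M'=\max_{t\in W}(\tau'_t-Y'_t).
\]
These do not depend on $z$ and have magnitude at most $C\lambda$. By tameness and (R1), $\tau_t-Y_t$ is within $C$ of $-\lambda\ip{\vec v}{\vec a_t}$, and likewise in the primed run. So for large $C_2$, the bound~\eqref{eq:tent} gives
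\begin{equation}\label{eq:outside}
\tau_t-Y_t\le M-2\quad\text{and}\quad\tau'_t-Y'_t\le M-2\qquad\text{for all rounds }t\notin W.
\end{equation}
Increasing $z_1$ by $x>0$ increases $M-M'$ by at least
\[
x\Big(\min_{u\in W}\ip{\vec e}{\vec a'_u}-\max_{t\in W}\ip{\vec e}{\vec a_t}\Big)\ge x\eta.
\]
For each $z_2$, we therefore have $\abs{M-M'}\ge\eta/2$ on a set of $z_1\in[-1,1]$ of measure at least $1$. Fix such a pair $(z_1,z_2)$ and suppose that $M\ge M'+\eta/2$. The other case is the same with the runs exchanged, as~\eqref{eq:outside} then also holds with $M'$ in place of $M$.

Take $\sigma z\in(M-\eta/2,M)$. By~\eqref{eq:outside}, in rounds outside $W$ the ghost's weight exceeds the threshold by more than $1$ in both runs. Inside $W$ we have $X'_t>\tau'_t$, because $\sigma z>M'$. So the ghost is virtually split provided that $\sigma z$ lies in one of the intervals
\[
B_t=(-Y_t-\tau_t,\ -Y_t+\tau_t),\qquad 0\le t<R.
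\]
The largest right endpoint of these intervals is $M$. By tameness and (R1),
\[
\abs{Y_{t+1}-Y_t}\le C\big(\sqrt{\log(2R)}+\lambda\big)\tau_t/\sqrt R,
\]
which is less than $\tau_t$ when $R\ge C_3\lambda^2$, for a large constant $C_3\ge2$. There are two cases.
\begin{itemize}
\item If $R\ge C_3\lambda^2$, consecutive intervals overlap and their union is an interval. Since $2h-1<R$, some round lies outside $W$, so by~\eqref{eq:outside} the union reaches below $M-2$. It therefore contains $(M-\eta/2,M)$.
\item If $R<C_3\lambda^2$, then $b_t\ge cp/\lambda^2\ge\sqrt p$, and (R3) gives $\tau_t\ge c/\lambda^2$ for every $t$. The interval with right endpoint $M$ covers a part of $(M-\eta/2,M)$ of length at least $c\eta/\lambda^2$.
\end{itemize}
In both cases the admissible $z$ have measure at least $c\eta/\lambda^2$ and satisfy $\abs z\le C\lambda$. Integrating over $z_1$ and $z_2$ proves the claim.

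\emph{Step 5: conclusion.} For each tame ghost, one of the two directions accounts for at least half of the volume in Step 4. Choose a set $J$ of $N$ tame ghosts for which this direction is the same. The vector $(\vec x_j)_{j\in J}$ is centred Gaussian with covariance $\Omega_{JJ}\otimes\I_3$, whose eigenvalues lie in $[1/4,4]$. Its density is at least
\[
\prod_{j\in J}(8\pi)^{-3/2}\exp(-2\norm{\vec x_j}^2).
\]
Under our conditioning, whether ghost $j$ is virtually split depends only on $\vec x_j$. All members of $J$ are thus virtually split in the chosen direction with probability at least
\[
\big(c\eta\lambda^{-2}e^{-C\lambda^2}\big)^N\ge\big(\eta\,e^{-C_4\Delta^{-6}}\big)^N
\]
for a constant $C_4$. Combining this with Step 3 and~\eqref{eq:upper},
\[
\tfrac12\big(\eta\,e^{-C_4\Delta^{-6}}\big)^N\,\P(\mathcal F)\le2(64N/p)^N.
\]
Take $C_0=C_4+\log512$. Since $\Delta\le1$, we obtain $\P(\mathcal F)\le4\cdot8^{-N}\le2^{-N}$.
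\end{proof}

\end{document}
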